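# A Sharp Approximation Threshold for Robust Pricing of Substitutable Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Thiele's robust pricing model, in which a budget limits how much of a resource the uncertain part of the demand can consume. We consider one resource, linear demand with symmetric substitution effects, and multiplicative uncertainty. Let $\epsilon$ bound the relative uncertainty and let $\rho$ bound the spectral radius of the normalized cross-price effects, both being fixed rationals in $(0,1)$. We prove that, unless P = NP, the problem has a fully polynomial-time approximation scheme if and only if $\epsilon^2+\rho^2\le 1$. Beyond this circle, we give an efficient algorithm whose relative loss is of order $\epsilon^2+\rho^2-1$. Under the Small-Set Expansion Hypothesis this order is optimal, provided $\epsilon$ and $\rho$ stay away from 1. Exact optimization is NP-hard on both sides of the circle, and $4k+3$ products can have exactly $2^k$ optimal reference prices, although the problem was originally presented as convex. The threshold is the same for Thiele's formulation with any fixed number of resources. Under additive uncertainty, the exact problem becomes NP-hard with two resources.

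## 1 Introduction

Robust optimization replaces a demand distribution by a set of scenarios, and is valued largely because the resulting problems are often tractable. Bertsimas and Sim [1] bound the number of parameters that deviate from their nominal values. For pricing, Thiele [16] instead bounds the amount of each resource that the deviations consume. With a single resource, her robust problem differs from the nominal one by just one variable, the *reference price*. Under additive uncertainty it is convex. Under multiplicative uncertainty, [16] states that the optimal revenue of one product is unimodal in the reference price (Theorem 3.1(c)) and that the multi-product problem is convex (Theorem 4.8). We show that both statements fail, and determine how much tractability can be recovered.

Later work on robust multi-product pricing, such as Mai and Jaillet [10] and Guan and Mišić [7], concerns uncertainty in the parameters of the demand model. The closest lower bounds are for more general problems. Nohadani and Sharma [12] prove NP-hardness for decision-dependent polyhedral uncertainty sets with arbitrarily many constraints, whereas here there is a single budget. Pardalos and Vavasis [13] prove that quadratic programming is NP-hard with one negative eigenvalue, and Chen and Xia [2] give a direct proof for boxes. Those reductions do not produce the sign pattern of a substitution matrix. We know of no earlier hardness result or approximation threshold for the model studied here.

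Throughout, demand is linear with symmetric substitution. The bounds $\epsilon$ on the uncertainty and $\rho$ on the substitution, defined in Section 2, are fixed rationals in $(0,1)$, and we write

$$\chi=\max\{0,\ \epsilon^2+\rho^2-1\}.$$

Our contributions are the following. The first three concern one resource and multiplicative uncertainty.

1. We give an algorithm, polynomial in the input size and $1/\eta$, that loses a fraction at most $\eta+\chi/(2(1-\epsilon))$ of the optimal worst-case revenue. For $\chi=0$ it is a fully polynomial-time approximation scheme (FPTAS).

2. For $\chi>0$ there is no FPTAS unless P = NP. Under the Small-Set Expansion Hypothesis, it is NP-hard to guarantee a relative loss of at most $c_0(1-\epsilon)^2(1-\rho)\chi$, where $c_0>0$ is an absolute constant.

3. Exact optimization is NP-hard however small $\epsilon$ and $\rho$ are, even with one period, three uncertain products and no binding capacity. There can be exponentially many isolated optimal reference prices.

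4. These bounds persist in the multiplicative formulation of [16] with any fixed number of resources. Under additive uncertainty, two resources make the exact problem NP-hard.

The circle has a simple origin. Take two substitutes, one priced above the reference price and one below. The quadratic part of their worst-case revenue is $-[(1-\epsilon)u^2-2\rho uv+(1+\epsilon)v^2]$, and the form in brackets has determinant $1-\epsilon^2-\rho^2$. We show that no larger system loses concavity earlier, and that any loss of concavity is enough to encode graph partitioning.

Section 2 presents the model and the algorithm. Section 3 proves the lower bounds, Section 4 treats several resources, and Section 5 concludes.

## 2 Single-Resource Pricing With Multiplicative Uncertainty

### 2.1 The Deterministic Model

We stack $n$ products and $T$ periods into $N=nT$ items. The nominal demand and revenue are

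$$d(p)=a-Bp,\qquad R(p)=p'd(p),$$

where $B$ has one diagonal block per period. Prices lie in a box $\mathcal B=\{p:\ell\le p\le h\}$ with $\ell\ge0$. We allow $\ell_j=h_j$, and each of our hard instances has one or two such fixed prices. All data are rational and encoded in binary. We write $e$ for the vector of ones and $\bar h=\max_j h_j$.

**Assumption 2.1 (Demand)** *The matrix $B$ is symmetric and positive definite, with nonpositive off-diagonal entries, and $d(p)\ge0$ on $\mathcal B$.*

These are the assumptions of [16], where symmetry is implicit in Equation (102).

Let $\Lambda$ be the diagonal part of $B$. The matrix $\Sigma=I-\Lambda^{-1/2}B\Lambda^{-1/2}$ is symmetric and entrywise nonnegative. We call its spectral radius the *substitution intensity*. It is less than 1 because $B$ is positive definite. Since $\Sigma$ is similar to $I-\Lambda^{-1}B$, the intensity is at most $\rho$ whenever

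$$\sum_{l\ne j}|B_{jl}|\le\rho B_{jj}\quad\text{for all } j. \tag{1}$$

Our algorithm needs only the spectral bound, while all our hard instances satisfy (1).

### 2.2 Description of the Uncertainty

The realized demand for item $j$ is $d_j(p)(1+\delta_jz_j)$, with $\delta_j\ge0$. Given a budget $\Delta\ge0$, the scenario $z$ ranges over

$$\mathcal Z(p)=\Big\{z\in[-1,1]^N:\ \Big|\sum_j\delta_jd_j(p)z_j\Big|\le\Delta\Big\}.$$

Let $\mathcal I(\epsilon,\rho)$ be the class of instances with $\max_j\delta_j\le\epsilon$ and substitution intensity at most $\rho$.

### 2.3 The Robust Optimization Approach

The worst-case revenue is $W(p)=\min_{z\in\mathcal Z(p)}\sum_jp_jd_j(p)(1+\delta_jz_j)$. For a capacity $C$, the robust problem is

$$\mathrm{OPT}=\max_{p\in\mathcal P}W(p),\qquad \mathcal P=\{p\in\mathcal B:\ e'd(p)\le C+\Delta\}, \tag{2}$$

where $\mathcal P$ is assumed nonempty. Define

$$\Phi(p,x)=\sum_jd_j(p)\big(p_j-\delta_j|p_j-x|\big)-\Delta x .$$

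Part (a) below is due to Thiele. It identifies (2) with the single-resource case of Problem (127) in [16], and $x$ is the reference price.

**Lemma 2.2 (Robust formulation)** *Let $p\in\mathcal B$.*

*(a) $W(p)=\max_{x\ge0}\Phi(p,x)$, and the maximum is attained in $[0,\bar h]$.*

*(b) $(1-\epsilon)R(p)\le W(p)\le R(p)$.*

*(c) If an item, labeled 0, satisfies $\delta_0d_0(p)>\Delta+\sum_{j\ne0}\delta_jd_j(p)$, then $x=p_0$ is the unique maximizer in (a).*

**Proof:** Dualizing the budget constraint gives

$$W(p)=\max_{x\in\mathbb R}\Big\{R(p)-\Delta|x|-\sum_j\delta_jd_j(p)|p_j-x|\Big\}.$$

Projecting $x$ onto $[0,\bar h]$ decreases no term, which proves (a). Part (b) follows from $0\in\mathcal Z(p)$ and $|\delta_jz_j|\le\epsilon$. For (c), moving $x$ away from $p_0$ costs $\delta_0d_0(p)$ per unit, and the other terms gain less than that. □

**Remark:** In [16], scenarios whose total demand exceeds $C$ are discarded. Since prices are nonnegative, some worst-case scenario has the least total demand in $\mathcal Z(p)$. Discarding therefore leaves $W(p)$ unchanged whenever any scenario survives. One does survive if $p\in\mathcal P$ and the condition in (c) holds, as it does throughout Section 3.

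### 2.4 An Approximation Algorithm

We use two known devices: a separable quadratic that restores concavity, as in Maranas and Floudas [11], and a grid on the remaining nonconvex variable, as in Vavasis [17]. The new point is the size of the quadratic. Let

$$\Gamma(p)=\sum_jB_{jj}(h_j-p_j)(p_j-\ell_j).$$

**Lemma 2.3 (Concavity at given reference prices)** *In every instance of $\mathcal I(\epsilon,\rho)$:*

*(a) $0\le\Gamma(p)\le R(p)$ on $\mathcal B$.*

*(b) For every $\bar x\in\mathbb R^N$, the following function is concave on $\mathcal B$:*

$$p\mapsto\sum_jd_j(p)\big(p_j-\delta_j|p_j-\bar x_j|\big)+\frac\chi2\,\Gamma(p).$$

**Proof:** (a) Raising $p_j$ to $h_j$ lowers $d_j$ by $B_{jj}(h_j-p_j)$ and leaves it nonnegative. Hence $B_{jj}(h_j-p_j)\le d_j(p)$. Multiply by $0\le p_j-\ell_j\le p_j$ and sum.

(b) Since $d\ge0$, the function is the minimum over $z\in\{-1,1\}^N$ of the quadratics

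$$\sum_jd_j(p)\big(p_j+\delta_jz_j(p_j-\bar x_j)\big)+\frac\chi2\,\Gamma(p). \tag{3}$$

It suffices to show that each is concave. Put $g_j=1+\delta_jz_j\in[1-\epsilon,1+\epsilon]$ and $\pi_j=\sqrt{B_{jj}}\,p_j$. The quadratic part of (3) is the negative of

$$\sum_j\Big(g_j+\frac\chi2\Big)\pi_j^2-\sum_{j,l}\Sigma_{jl}\,\frac{g_j+g_l}{2}\,\pi_j\pi_l. \tag{4}$$

Fix $j$ and $l$, and let $\bar g=(g_j+g_l)/2$ and $b=|g_j-g_l|/2$. We have $b\le\epsilon$ and $\bar g\ge1-\epsilon+b$, so $b\le\epsilon\min(1,\bar g)$. Consequently,

$$\Big(\bar g+\frac\chi2\Big)^2-\rho^2\bar g^2\ \ge\ (1-\rho^2)\bar g^2+\chi\bar g\ \ge\ (1-\rho^2+\chi)\min(1,\bar g)^2\ \ge\ b^2 .$$

This says that $\rho\bar g\le\sqrt{(g_j+\chi/2)(g_l+\chi/2)}$. Set $t_j=\sqrt{g_j+\chi/2}\,|\pi_j|$. As $\Sigma$ is entrywise nonnegative, (4) is at least $t't-t'\Sigma t/\rho\ge0$. □

**Theorem 2.4 (Approximation algorithm)** *Given an instance of $\mathcal I(\epsilon,\rho)$ and $\eta\in(0,1)$, one can find $\hat p\in\mathcal P$ with*

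$$W(\hat p)\ \ge\ \Big(1-\eta-\frac{\chi}{2(1-\epsilon)}\Big)\mathrm{OPT}$$

*in time polynomial in the input size and $1/\eta$. This is an FPTAS when $\epsilon^2+\rho^2\le1$.*

**Proof:** Compute $R^*=\max_{\mathcal P}R$ by convex quadratic programming [9]. If $R^*=0$, every feasible price is optimal. Otherwise $\underline W=(1-\epsilon)R^*$ is a positive lower bound on OPT. We may assume that $1/\eta$ is an integer. Put

$$\bar D=\max_{\mathcal B}e'd,\qquad \tau=\eta/2,\qquad x_0=\tau\underline W/\bar D.$$

Consider the grid formed by 0 and the points $x_0(1+\tau)^i\le\bar h$, $i\ge0$. It has polynomial size.

Let $(p^*,x^*)$ maximize $\Phi$, with $x^*\le\bar h$, and let $x$ be the largest grid point not exceeding $x^*$. We claim that

$$\Phi(p^*,x)\ge(1-\eta/2)\,\mathrm{OPT}. \tag{5}$$

If $x^*<x_0$, this holds because the slope of $\Phi(p^*,\cdot)$ is at most $\bar D$. Otherwise $x\ge(1-\tau)x^*$, and (5) follows because $\Phi(p^*,\cdot)$ is concave and $\Phi(p^*,0)\ge0$.

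At each grid point, maximize $\Phi(\cdot,x)+\frac\chi2\Gamma$ over $\mathcal P$ within additive error $\eta\underline W/2$. This objective is the minimum of the concave quadratics (3), up to a constant. An active quadratic is found by inspecting signs, and supplies the value and a supergradient. The ellipsoid method [6] therefore does this in polynomial time.

Let $(\hat p,\hat x)$ be the best pair found. By (5) and Lemmas 2.2 and 2.3(a),

$$(1-\eta)\mathrm{OPT}\le\Phi(\hat p,\hat x)+\frac\chi2\Gamma(\hat p)\le\Big(1+\frac{\chi}{2(1-\epsilon)}\Big)W(\hat p).$$

The stated bound follows. □

### 2.5 Example

Even for one product, the grid cannot be replaced by the gradient ascent proposed in [16]. Take two periods with demands $5-4p$ and $3-p$ and price ranges $[0,5/4]$ and $[0,3]$. Let $\delta_j=1/2$, $\Delta=0$ and $C=8$, so that capacity never binds. The curvature condition (51) of [16] holds.

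For $3/4\le x\le1$, the two periods contribute at most $(5-4p)(3p-x)/2$ and $(3-p)(p+x)/2$ to $\Phi$. These bounds are maximized at $5/8+x/6\le x$ and at $(3-x)/2\ge x$, where they are exact. Thus

$$\max_p\Phi(p,x)=\frac{(15-4x)^2}{96}+\frac{(3+x)^2}{8}.$$

The derivative is $(7x-6)/12$, so there is a strict local minimum at $x=6/7$. This contradicts Theorem 3.1(c) of [16].

## 3 Lower Bounds With a Single Resource

### 3.1 Approximation Beyond the Threshold

Consider a graph on $k$ vertices with nonnegative rational edge weights and weighted degrees at most 1, together with an integer $0\le k'\le k$. Let $\mathrm{cut}(S)$ be the weight leaving a vertex set $S$, and let $c^*=\min_{|S|=k'}\mathrm{cut}(S)$.

**Lemma 3.1 (Graph partitioning by prices)** *Suppose $\chi>0$. Given the graph, $k'$ and a rational $\xi\in(0,1]$, one can construct in polynomial time a one-period instance satisfying (1), with $\delta_j=\epsilon$ for all $j$, that has the following property. Any $p\in\mathcal P$ with*

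$$W(p)\ge\Big(1-\frac{\xi^2(1-\epsilon)^2(1-\rho)\chi}{25600}\Big)\mathrm{OPT} \tag{6}$$

*yields in polynomial time a set $S$ with $|S|=k'$ and $\mathrm{cut}(S)\le c^*+\xi k$.*

**Proof:** *Construction.* Let $L$ be the Laplacian of the graph, and put

$$\sigma=\rho-\frac\chi4,\quad \lambda=\frac{\sigma}{1+\epsilon},\quad \beta=\frac{\sigma^2+\epsilon^2-1}{1+\epsilon},\quad \mu=\frac{\xi(1-\epsilon)\chi}{32},\quad P=\frac{16}{1-\sigma}.$$

Since $\chi<\rho^2$, we have $0<\sigma<\rho$. Also $\sigma^2\ge\rho^2-\chi/2$, so $\beta\ge\chi/4\ge8\mu$.

Vertex $i$ has an upper product with price $P+1+u_i$ and a lower product with price $P-1+v_i$, where $u_i,v_i\in[-1,1]$. Their demand vectors are

$$d^+=\alpha^+e-\Big(I+\frac{\mu}{1-\epsilon}L\Big)u+\sigma v,\qquad d^-=\alpha^-e+\sigma u-v.$$

Writing $P^+=P+1-\epsilon$ and $P^-=P-1-\epsilon$, we choose

$$\alpha^+=\frac{P^+-\sigma P^--1}{1-\epsilon},\qquad \alpha^-=\frac{P^--\sigma P^+-1}{1+\epsilon}.$$

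An additional product 0 has fixed price $P$, demand $d_0=42k/(1-\epsilon)$, $B_{00}=1$ and no cross-price effects. We set $\Delta=\epsilon k$.

The matrix $B$ is symmetric with nonpositive off-diagonal entries. Its diagonal entries are at least 1, and its absolute off-diagonal row sums are at most $\sigma+\mu/(1-\epsilon)\le\rho$. Hence (1) holds, and $B$ is positive definite.

The numerators of $\alpha^+$ and $\alpha^-$ lie in $[15,17]$ and $[13,14]$, respectively, and $|d_i^\pm-\alpha^\pm|\le3$. Thus $0\le d_i^\pm\le20/(1-\epsilon)$, and Lemma 2.2(c) applies to product 0. Total demand is at most $82k/(1-\epsilon)$ and prices are at most $18/(1-\rho)$, so

$$\mathrm{OPT}\le\frac{1600\,k}{(1-\epsilon)(1-\rho)}. \tag{7}$$

Let $\Theta=2k'-k$ and $t=e'(u+v)-(1+\lambda)\Theta$. Total demand equals $d_0+k(\alpha^++\alpha^-)-(1-\sigma)e'(u+v)$. We choose $C>0$ so that the capacity constraint reads $t\ge0$.

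*The objective.* The reference price is $P$, so

$$W=P(d_0-\Delta)+\big(P^+e+(1-\epsilon)u\big)'d^++\big(P^-e+(1+\epsilon)v\big)'d^-.$$

Because $Le=0$, the choice of $\alpha^\pm$ makes the linear part equal to $-e'(u+v)$. The quadratic part is

$$-(1-\epsilon)\|u\|^2+2\sigma u'v-(1+\epsilon)\|v\|^2-\mu u'Lu.$$

Completing the square gives $W=W_0-\Psi$, where $W_0$ is a constant and

$$\Psi=(1+\epsilon)\|v-\lambda u\|^2+\beta\sum_i(1-u_i^2)+\mu\,u'Lu+t. \tag{8}$$

All four terms are nonnegative on $\mathcal P$. If $s\in\{-1,1\}^k$ has positive entries exactly on $S$, then $s'Ls=4\,\mathrm{cut}(S)$. When $|S|=k'$, the point $u=s$, $v=\lambda s$ has $t=0$. Therefore $\min_{\mathcal P}\Psi\le4\mu c^*$.

*Rounding.* Let $(u,v)$ be feasible and let $s^0$ be a sign vector nearest to $u$. Put

$$A=\|s^0-u\|_1=\sum_i(1-|u_i|)\le\sum_i(1-u_i^2).$$

From $(1+\lambda)(e'u-\Theta)=t-e'(v-\lambda u)$ we obtain

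$$|e's^0-\Theta|\le A+t+\|v-\lambda u\|_1.$$

Flip $|e's^0-\Theta|/2$ entries of $s^0$ to obtain a sign vector $s$ whose positive set $S$ has size $k'$. Then $\|s-u\|_1\le2A+t+\|v-\lambda u\|_1$. The degree bound gives

$$s'Ls-u'Lu=(s-u)'L(s+u)\le4\|s-u\|_1.$$

Using $8\mu\le\beta$, $4\mu\le1$ and $4\mu|w|\le w^2+4\mu^2$ for real $w$, we conclude that

$$4\mu\,\mathrm{cut}(S)\le\mu u'Lu+8\mu A+4\mu t+4\mu\|v-\lambda u\|_1\le\Psi+4\mu^2k .$$

Finally, (6) and (7) imply $\Psi\le4\mu c^*+2\mu\xi k$. Hence $\mathrm{cut}(S)\le c^*+\xi k/2+\mu k\le c^*+\xi k$. □

The Small-Set Expansion Hypothesis of Raghavendra and Steurer [14, 15] states that for every $\zeta>0$ there is $\nu>0$ for which the following task is NP-hard. Given a regular weighted graph on $k$ vertices, with degrees normalized to 1, distinguish between these cases:

- some set of $\nu k$ vertices has cut at most $\zeta\nu k$;
- every set of $\nu k$ vertices has cut at least $(1-\zeta)\nu k$.

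**Theorem 3.2 (Sharpness of the threshold)** *Suppose $\epsilon^2+\rho^2>1$, and consider Problem (2) on $\mathcal I(\epsilon,\rho)$.*

*(a) There is no FPTAS unless P = NP.*

*(b) Under the Small-Set Expansion Hypothesis, it is NP-hard to guarantee worst-case revenue at least $\big(1-c_0(1-\epsilon)^2(1-\rho)\chi\big)\mathrm{OPT}$, where $c_0>0$ does not depend on $\epsilon$ or $\rho$.*

*Both statements hold with one period and $\delta_j=\epsilon$ for all $j$.*

**Proof:** (a) Finding a minimum bisection of a simple graph with an even number $k$ of vertices is NP-hard [4]. Give each edge weight $1/k$, and take $k'=k/2$ and $\xi=1/(2k^2)$. An FPTAS achieves (6) in polynomial time. The resulting cut is within $1/(2k)$ of the minimum, and is therefore minimum.

(b) Take the constant $\nu$ for $\zeta=1/4$, and apply Lemma 3.1 with $k'=\nu k$ and $\xi=\nu/4$. In the first case of the hypothesis, a solution of (6) yields a cut of at most $\nu k/2$. In the second case no such cut exists. Thus $c_0=(\nu/4)^2/25600$ suffices. □

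### 3.2 Exact Optimization

Inside the circle, Lemma 2.3 makes the problem concave at every given reference price. We now show that the search over this one number is itself NP-hard.

#### 3.2.1 Preliminary results

A *circuit of length $K$* is a sequence of functions of $y\in[-1,1]$,

$$q_i(y)=c_i+b_iy+\sum_{l<i}m_{il}|q_l(y)|,\qquad i=1,\dots,K+1,$$

with rational coefficients and $b_1\ne0$. Its *zero set* is $Y=\{y\in[-1,1]:q_{K+1}(y)=0\}$.

**Lemma 3.3 (Zero sets)**

*(a) For each $k\ge1$, some circuit of length $k$ has $|Y|=2^k$.*

*(b) Deciding whether $Y$ is nonempty is NP-hard.*

**Proof:** (a) Iterate the tent map: $q_1=y$ and $q_{i+1}=2|q_i|-1$. Each point of $(-1,1)$ has exactly two preimages under this map, and both lie in $(-1,1)$.

(b) We reduce from Partition [8], which asks whether given integers $A_1,\dots,A_k$ satisfy $\sum_iA_i\sigma_i=0$ for some $\sigma\in\{-1,1\}^k$. Define

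$$t_1=y,\qquad t_{i+1}=4|t_i|-3,\qquad s_i=|t_i+\tfrac12|-|t_i-\tfrac12|.$$

The functions $t_i$, $t_i\pm\frac12$, $s_i$ and $\sum_iA_is_i$ form a circuit, which we end with

$$\Big|\sum_iA_is_i\Big|+\sum_i(1-|s_i|).$$

Since $|s_i|\le1$, any zero gives a partition. Conversely, given a partition $\sigma$, set $t_{k+1}=0$ and $t_i=\sigma_i(t_{i+1}+3)/4$ for $i=k,\dots,1$. Then $1/2\le|t_i|\le1$, so $y=t_1$ produces $s=\sigma$. □

The next lemma adapts the simulation of gates by complementary variables and geometrically decreasing weights used by Fearnley, Goldberg, Hollender and Savani [3]. To obtain the signs of a substitution matrix, we combine it with Gremban's doubling of diagonally dominant systems [5].

**Lemma 3.4 (Quadratic encoding)** *Given a circuit of length $K$ and a rational $\gamma\in(0,1)$, one can construct in polynomial time a box $\mathcal V\subseteq[-1,1]^{4K}$ and a quadratic*

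$$G(y,v)=v'Mv+y\,w'v+\kappa y^2+g'v+g_0y+c$$

*with the following properties.*

*(a) $\kappa>0$, and $M$ is symmetric with nonpositive off-diagonal entries. For every $j$, $M_{jj}\ge1$ and $\sum_{l\ne j}|M_{jl}|+|w_j|\le\gamma$.*

*(b) For every $y\in[-1,1]$, $\min_{v\in\mathcal V}G(y,v)\ge0$, with equality exactly when $y\in Y$.*

**Proof:** Replacing $q_i$ by $\theta^iq_i$, with $\theta>0$, preserves $Y$ and multiplies every coefficient by a positive power of $\theta$. With $\theta$ of polynomial encoding length, we can thus make the absolute values of all coefficients sum to at most $\tau=\gamma/12$. By induction, $|q_i(y)|\le1$.

For $r=(r_i^+,r_i^-)_{i\le K}\in[0,1]^{2K}$, define $\zeta_i=c_i+b_iy+\sum_{l<i}m_{il}(r_l^++r_l^-)$ and

$$E(y,r)=\sum_{i\le K}\big[(r_i^+-r_i^--\zeta_i)^2+2r_i^+r_i^-\big]+\zeta_{K+1}^2 .$$

Clearly $E\ge0$. By induction on $i$, it vanishes exactly when $r_i^\pm$ are the positive and negative parts of $q_i(y)$ for all $i\le K$ and $q_{K+1}(y)=0$. Hence $\min_rE(y,r)=0$ if and only if $y\in Y$.

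Expanding gives

$$E=\|r\|^2-2\sum_{i\le K}(r_i^+-r_i^-)\zeta_i+\sum_{i\le K+1}\zeta_i^2 .$$

The absolute values of the coefficients of $E-\|r\|^2$ sum to at most $8\tau+4\tau^2\le\gamma$. Since $\zeta_i$ does not involve $r_i^\pm$, each $(r_i^\pm)^2$ has coefficient at least 1. The coefficient of $y^2$ is $\sum_ib_i^2>0$.

Write the quadratic part in $r$ as $r'(Q+J)r$. Here $Q+J$ is symmetric, $J$ holds its positive off-diagonal entries, and $Q$ holds the rest. For $v=(r,s)\in\mathcal V=[0,1]^{2K}\times[-1,0]^{2K}$, set

$$G(y,v)=E(y,r)+E(y,-s)-(r+s)'J(r+s).$$

Its matrix in $v$ is

$$M=\begin{pmatrix}Q&-J\\-J&Q\end{pmatrix},$$

and (a) follows from the coefficient bounds above.

By (a), $M$ is strictly diagonally dominant with positive diagonal, so $G(y,\cdot)$ is convex. Both $G(y,\cdot)$ and $\mathcal V$ are invariant under $(r,s)\mapsto(-s,-r)$. Averaging a minimizer with its image gives a minimizer with $s=-r$, where $G=2E(y,r)$. This proves (b). □

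#### 3.2.2 Optimal reference prices

Below, $w^+$ and $w^-$ are the positive and negative parts of $w$, and $|w|=w^++w^-$.

**Theorem 3.5 (Hardness of exact optimization)** *Fix any rationals $\epsilon,\rho\in(0,1)$. Consider the instances of $\mathcal I(\epsilon,\rho)$ with one period, three uncertain products and a capacity that never binds.*

*(a) Problem (2) is NP-hard on these instances.*

*(b) For each $k\ge1$, one of them has $4k+3$ products and exactly $2^k$ optimal reference prices.*

**Proof:** Given a circuit, apply Lemma 3.4 with $\gamma=\epsilon\rho$. Introduce $4K$ *gate products*, which have no uncertainty and have prices $Pe+v$, $v\in\mathcal V$. The number $P\ge2$ is chosen below.

Products 0, 1 and 2 have uncertainty $\epsilon$. Product 0 has price $P+y$, with $y\in[-1,1]$. Products 1 and 2 have the fixed prices $P+1$ and $P-1$. The demands are

$$d_{\rm gate}=\alpha-Mv,\qquad d_0=\alpha_0-\kappa y,$$

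$$d_1=\frac{\|w\|_1+(w^-)'v}{\epsilon},\qquad d_2=\frac{\|w\|_1+(w^+)'v}{\epsilon},$$

where

$$\alpha=P\Big(Me-\frac{|w|}{\epsilon}\Big)+|w|+\frac w\epsilon-g,\qquad \alpha_0=P\kappa+1-g_0 .$$

These formulas determine the columns of $B$ that belong to variable prices. Complete $B$ by symmetry, with $B_{12}=0$ and $B_{11}=B_{22}=1+\|w\|_1/(\epsilon\rho)$. The columns of the fixed prices contribute only constants, which are absorbed in $a$. All off-diagonal entries are nonpositive. In a gate row their absolute values sum to at most $\gamma/\epsilon=\rho$, and the other three rows satisfy (1) by construction.

We have $Me-|w|/\epsilon\ge(1-\rho)e$ and $\kappa>0$. Moreover, $d_1$ and $d_2$ lie in $[0,2\|w\|_1/\epsilon]$ whatever the value of $P$. We can therefore choose $P$, of polynomial encoding length, so that $d_{\rm gate}\ge0$ and $\epsilon d_0>1+4\|w\|_1$ on the whole box. Let $\Delta=1$, and let $C$ exceed every possible total demand.

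By Lemma 2.2(c), the reference price is uniquely $P+y$. Hence

$$W=(Pe+v)'(\alpha-Mv)+(P+y)(\alpha_0-\kappa y-1)+(P+1-\epsilon+\epsilon y)\,d_1+(P-1-\epsilon-\epsilon y)\,d_2 .$$

Since $\epsilon(d_1-d_2)=-w'v$, the quadratic part is $-v'Mv-y\,w'v-\kappa y^2$. The choices of $\alpha$ and $\alpha_0$ make the linear part $-g'v-g_0y$. Thus $W=W_0-G(y,v)$ for a constant $W_0$ computable in polynomial time.

It follows that $\mathrm{OPT}=W_0$ if and only if $Y\ne\emptyset$. In that case, the set of optimal reference prices is exactly $P+Y$. Lemma 3.3 now gives both claims. □

**Remark:** The optimal set of a convex problem is convex, so part (b) contradicts Theorem 4.8 of [16]. Part (a) shows that no other exact formulation can be constructed and solved in polynomial time unless P = NP.

## 4 Multi-Resource Pricing

There are now $m$ resources, with capacity vector $C$ and budget vector $\Delta$. Item $j$ uses the resources indicated by $f_j\in\{0,1\}^m$, and $F$ is the matrix with columns $f_j$. The feasible set is $\mathcal P=\{p\in\mathcal B:Fd(p)\le C+\Delta\}$.

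### 4.1 The Case of Multiplicative Uncertainty

Problem (127) of [16] maximizes, over $p\in\mathcal P$ and $x\in\mathbb R^m$,

$$\Phi(p,x)=\sum_jd_j(p)\big(p_j-\delta_j|p_j-f_j'x|\big)-\sum_i\Delta_i|x_i| . \tag{9}$$

The function $W(p)=\max_x\Phi(p,x)$ is the worst-case revenue when each resource has its own budget and no scenario is discarded. It still lies between $(1-\epsilon)R(p)$ and $R(p)$.

**Theorem 4.1 (Fixed number of resources)** *For every fixed $m$, Theorems 2.4, 3.2 and 3.5(a) hold for Problem (9).*

**Proof:** For the lower bounds, add unused resources. For the algorithm, Lemma 2.3 already allows a separate reference price for each item. It suffices to find a polynomial-size set containing a vector $x$ that satisfies (5). We keep the notation of Theorem 2.4.

The maximum of $\Phi(p^*,\cdot)$ is attained at a vertex $x^*$ of the arrangement of hyperplanes $x_i=0$ and $f_j'x=p_j^*$. Cramer's rule gives $\|x^*\|_\infty\le m!\,\bar h$.

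The hyperplanes $f'x=0$, for nonzero $f\in\{0,1\}^m$, divide $\mathbb R^m$ into pointed cones. Choose an integer generator for each of their extreme rays, and let $K_m$ bound the $\ell_1$ norms of these generators. All of this depends only on $m$. By Carathéodory's theorem, $x^*=\sum_{i\le m}\theta_ir_i$, with $\theta_i\ge0$ and generators $r_i$ from one cone. That cone lies in an orthant, so $\theta_i\le m!\,\bar h$, and lowering any $\theta_i$ cannot increase the last sum in (9).

Put $\theta_0=\eta\underline W/(4mK_m\bar D)$ and $\tau=(1-\epsilon)\eta/4$. First replace each $\theta_i<\theta_0$ by zero. This changes each $f_j'x$ by at most $mK_m\theta_0$, and so costs at most $\eta\underline W/4$.

Next round every remaining $\theta_i$ down to the grid $\theta_0(1+\tau)^l$, $l\ge0$. For given $j$, the numbers $f_j'r_i$ are all nonnegative or all nonpositive. Hence $f_j'x$ is multiplied by some $\vartheta_j\in[1-\tau,1]$, and

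$$|p_j^*-\vartheta_jf_j'x|\le|p_j^*-f_j'x|+\tau p_j^* .$$

This step costs at most $\tau R^*=\eta\underline W/4$, so the rounded vector satisfies (5). For fixed $m$ there are polynomially many choices of generators and rounded coefficients. □

### 4.2 The Case of Additive Uncertainty

Let $\hat\delta_j$ bound the absolute deviation of the demand for item $j$. The exact robust problem, Problem (105) of [16], maximizes over $\mathcal P$ the function

$$V(p)=R(p)+\min\big\{p'u:\ |u|\le\hat\delta,\ -\Delta\le Fu\le\min(\Delta,\,C-Fd(p))\big\}. \tag{10}$$

For one resource, Thiele reformulates it as a convex program. For two or more, she replaces it by a conservative convex program. The next result shows that, unless P = NP, an efficient method must give up exactness at precisely this point.

**Theorem 4.2 (Two resources)** *Fix rationals $\epsilon,\rho\in(0,1)$. Maximizing (10) is NP-hard with two resources, one period and two uncertain products. This remains true when (1) holds and, throughout $\mathcal B$, the inner problem is feasible and $\hat\delta\le\epsilon\,d(p)$.*

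**Proof:** Apply Lemma 3.4 with $\gamma=\rho$, and put $b=(\kappa+\|w\|_1)/\rho$ and $U=b+\|w\|_1$. The gate products have prices $Pe+v$, with $P\ge2$. Products 0, 1 and 2 have prices $P+y$, $P+1$ and $P$. The demands are

$$d_{\rm gate}=\alpha-Mv+yw^-,\qquad d_0=\alpha_0-by+(w^-)'v,$$

$$d_1=P,\qquad d_2=P+\kappa y+(w^+)'v,$$

where

$$\alpha=P(Me-|w|)-|w|-g,\qquad \alpha_0=(P+1)(b-\kappa)-P\|w^-\|_1-g_0 .$$

Complete $B$ by symmetry, with $B_{12}=0$, $B_{11}=1$ and $B_{22}=b$. Its off-diagonal entries are nonpositive and (1) holds.

Only products 0 and 1 are uncertain, with $\hat\delta_0=\hat\delta_1=U$. Every demand has a positive coefficient on $P$, while $U$ does not depend on $P$. Some $P$ of polynomial encoding length therefore ensures $\hat\delta\le\epsilon\,d(p)$ on the box.

All products use resource 1, which has budget 0 and a capacity exceeding every total demand. Only products 0 and 2 use resource 2, which has budget $U$ and capacity $C_2=\alpha_0+P$. Its slack is

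$$s(p)=C_2-d_0-d_2=(b-\kappa)y-|w|'v\ \in[-U,U].$$

Thus $\mathcal P=\mathcal B$, and the scenarios are given by $u_1=-u_0$ and $-U\le u_0\le s(p)$. Since $p'u=(y-1)u_0$ and $y\le1$, the choice $u_0=s(p)$ is a worst case. Up to a constant,

$$V=(Pe+v)'d_{\rm gate}+(P+1)d_0+(P+1-y)d_2+C_2y .$$

The quadratic part is $-v'Mv-y\,w'v-\kappa y^2$, and the linear part is $-g'v-g_0y$. Hence $V=V_0-G(y,v)$ for a constant $V_0$ computable in polynomial time. Lemmas 3.3(b) and 3.4(b) complete the proof. □

## 5 Conclusions

With symmetric linear substitutes and multiplicative uncertainty, reducing robustness to a single reference price does not make pricing convex. It does give an FPTAS when $\epsilon^2+\rho^2\le1$. This region is large: at 20% uncertainty it includes every substitution intensity up to 0.979. Unless P = NP, the scheme can neither be made exact for any positive $\epsilon$ and $\rho$, nor be extended to any point beyond the circle.

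Beyond the circle, our upper and lower bounds on the loss agree up to a constant factor when $\epsilon$ and $\rho$ stay away from 1. That lower bound relies on the Small-Set Expansion Hypothesis. We have not determined the best constant, nor the threshold for asymmetric substitution effects.
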